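# Optimal density estimation from binned non-stationary random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary random field on $\mathbb Z^N$, strongly mixing faster than any power, is shifted and rescaled by an unknown trend of Hölder smoothness greater than $N/2$, and is then rounded to a grid of width $\delta$. From $\hat n$ rounded values we estimate its marginal density, of smoothness $s>\max(3/2,N/2)$, in $L_2$ between two fixed quantiles. If the scale is constant, the worst-case error is at least of order $\delta^s$. If the values of the location and the scale fill a rectangle, the minimax rate is $\max\{\hat n^{-s/(2s+1)},(\delta^2/\hat n)^{s/(2s+3)}\}$ for every $\delta$ below an explicit constant. The density can then be recovered from bins of fixed width, as fast as if the trend were known. We also treat trends that move transversally along a curve, for $\delta\to0$, and find the minimax rate when the non-stationarity is confined to a known cube.

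## 1 Introduction

Spatial measurements are recorded with finite precision, and their level and spread often change from place to place. The second feature is described by the model

$$X_{\mathbf i}=\vartheta(\mathbf i/n)+\big(1+\zeta(\mathbf i/n)\big)X^*_{\mathbf i},\qquad \mathbf i\in I_n=\{1,\dots,n\}^N, \tag{1.1}$$

where $(X^*_{\mathbf i})$ is an unobserved stationary field and the trend $(\vartheta,\zeta)$ is unknown. The first means that only the bin of $X_{\mathbf i}$ is known, that is, the indicators $Y_{\mathbf ij}=I(X_{\mathbf i}<j\delta)$, $j\in\mathbb Z$. The problem is to estimate the density $f$ of $X^*_{\mathbf i}$ from these $\hat n=n^N$ binned values.

Harel, Lenain and Ngatchou-Wandji [11] studied the binned kernel density estimator for fields of this type. They obtained consistency and asymptotic normality when the departures from stationarity are summable and $\delta/h\to0$, where $h\to0$ is the bandwidth. Shrinking bins also underlie the approximations of Hall [9], Scott and Sheather [15] and Hall and Wand [10]. For stationary data they are unavoidable, since a fixed grid does not identify $f$; see for instance Danisman, Jankowski and de Souza [4].

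Our aim is to show that non-stationarity removes this obstruction, even though the trend is unknown. Put $\sigma=1/(1+\zeta)$ and $\mu=-\vartheta\sigma$. Let $F$ be the distribution function of $X^*_{\mathbf i}$ and $Q$ its inverse. Then

$$p_{\mathbf ij}:=EY_{\mathbf ij}=F(u_j(\mathbf i/n)),\qquad u_j(t)=\mu(t)+j\delta\sigma(t). \tag{1.2}$$

Thus the trend moves the grid across the distribution. At every site $Q(p_{\mathbf ij})$ is an affine function of $j$, and this is a linear equation for $Q$ in which the trend no longer appears. We prove that the equation can be solved stably at scales much finer than $\delta$. Define

$$R(\hat n,\delta)=\max\Big\{\hat n^{-s/(2s+1)},\ (\delta^2/\hat n)^{s/(2s+3)}\Big\}. \tag{1.3}$$

Under the smoothness and mixing assumptions of Section 2, we obtain the following.

- If the values of $(\mu,\sigma)$ fill a rectangle, as they do for a generic smooth trend when $N\ge2$, the minimax rate is $R(\hat n,\delta)$ for all $\delta\le\delta_0$. For fixed bins it is $\hat n^{-s/(2s+3)}$. No known trend with scale bounded above and below allows a better rate.
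- If $(\mu,\sigma)$ moves transversally along a curve, as it may for a time series, and $\delta\to0$, the error is $O_P(R+\delta^{2s})$. This is optimal for $\delta\le\hat n^{-1/(4s+4)}$.
- If the scale is constant, the worst-case error is at least of order $\delta^s$, however the location varies.
- If the field is stationary outside a known cube of $\hat n$ sites on which the trend fills a rectangle, and $\hat n\delta^{2s+1}\ge1$, then that cube alone determines the minimax rate, whatever the number of stationary sites.

The closest earlier results remove one of the difficulties. Known shifts of the grid are the principle of dithering (Gray and Stockham [7]) and are used for identification by Chan, Mátyás and Reguly [1]. The exponent $s/(2s+3)$ is familiar from uniform deconvolution (Groeneboom and Jongbloed [8]). Efromovich [6] treats an unknown trend with independent, unrounded data. Rásonyi [13] identifies location and scale from quantized data when $F$ is known. We know of no earlier rate for $f$ with fixed bins and an unknown nonparametric trend.

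Several ingredients are borrowed. Chen, Dahl and Khan [2] exploit linear relations between quantiles in a censored location-scale model. The periodic ambiguity behind our bound $\delta^s$ is of the kind found by Ridder [14] for grouped durations. Sample splitting with a first-order correction is standard; see Chernozhukov et al. [3].

Our estimator uses the smoothness indices and the constants of the model. We do not claim that the smoothness and mixing conditions are minimal, and the optimal rate for a curve with $\delta\gg\hat n^{-1/(4s+4)}$ remains open.

Section 2 gives the notation and assumptions. Section 3 contains the results and their proofs.

## 2 General assumptions

Distances in $\mathbb Z^N$ are taken in the maximum norm. The norm $\|\cdot\|_{C^a}$ is the sum of the supremum norms of the derivatives of order less than $a$ and of the Hölder constants, of order $a+1-\lceil a\rceil$, of the highest ones. For densities, $\|\cdot\|_2$ is the norm of $L_2[0,1]$.

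We fix $s>3/2$, $\beta\in(N/2,s]$, $\tau\in(0,1/2)$, $0<v_0<v_1$, $\lambda>0$, a large constant $L$, and a decreasing sequence $\alpha$ with $m^k\alpha(m)\to0$ for every $k$. The bin width may depend on $n$, subject to

$$0<\delta\le\delta_0:=\min(1/4,\lambda)/v_1 .$$

(A1):

- $\|f\|_{C^s(\mathbb R)}\le L$, and $f\ge1/L$ on $[0,1]$.
- $F(0)=\tau$ and $F(1)=1-\tau$.

The second condition only fixes the origin and unit of $X^*_{\mathbf i}$, which (1.1) leaves free.

(A2):

- If $U,V\subset\mathbb Z^N$ are finite and at distance at least $m\geq1$, and the events $D,D'$ are determined by $(X^*_{\mathbf i})_{\mathbf i\in U}$ and $(X^*_{\mathbf i})_{\mathbf i\in V}$ respectively, then
$$|P(D\cap D')-P(D)P(D')|\le(\#U+\#V)^L\alpha(m).$$

(A3):

- On $[0,1]^N$ one has $\|\mu\|_{C^\beta}\le L$, $\|\sigma\|_{C^\beta}\le L$ and $\sigma\ge1/L$.

Let $\Lambda$ be the image of Lebesgue measure on $[0,1]^N$ under $(\mu,\sigma)$. The upper bounds use one of the next two conditions.

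(A4):

- $\nu\le L\Lambda$, where $\nu$ is the uniform distribution on some rectangle $[\mu_0,\mu_0+\lambda]\times[v_0,v_1]$.

(A4′):

- $\nu\le L\Lambda$, where $\nu$ is the law of $(\gamma(v),v)$ for $v$ uniform on $[v_0,v_1]$.
- The function $\gamma$ is continuously differentiable, $|\gamma|,|\gamma'|\le L$, and $|x-\gamma(v)+v\gamma'(v)|\ge1/L$ for all $x\in[0,1]$ and $v\in[v_0,v_1]$.

For a continuously differentiable trend, (A4) holds with suitable constants as soon as the Jacobian of $(\vartheta,\zeta)$ has rank two at one point. For $N=1$, (A4′) holds with suitable constants if, at one point, $\zeta'\ne0$ and $\vartheta'+x\zeta'\neq0$ for all $x\in[0,1]$.

The letters $C,c$ denote positive constants depending only on the fixed parameters. The symbols $o$, $O_P$ and $o_P$ are uniform over the models satisfying the assumptions. We call $\rho_n$ the *minimax rate* if some estimator has error $O_P(\rho_n)$ and, for large $n$, every estimator has error at least $c\rho_n$ with probability at least $1/2$ in some model.

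By (A1), $f\ge1/(2L)$ on a fixed neighborhood of $[0,1]$. Hence $Q$ has bounded $C^{s+1}$ norm on a fixed neighborhood of $[\tau,1-\tau]$.

## 3 Main results

### 3.1 The estimator and its rate of convergence

If $\delta<\hat n^{-1/(2s+1)}$, we merge bins, replacing $\delta$ by its least multiple that is at least $\hat n^{-1/(2s+1)}$. This changes the rates below by a bounded factor. Under (A4), put $h=(\delta^2/\hat n)^{1/(2s+3)}$. Under (A4′), where $\delta\to0$, let $h$ be the larger of this number and $C_1\delta^2$, with $C_1\geq1$ chosen in Lemma 4. In both cases $h\to0$ and, for large $n$, $h\le\delta$ and $\delta^2\le\hat nh^{2s+3}$. With $\varepsilon=\hat n^{-1/4}$, it follows that

$$\delta\varepsilon^2\le h^{s+3/2}=o(h^3),\qquad \sqrt\delta\,\varepsilon^2\le h^{s+1},\qquad \varepsilon^2\le h^{s+1/2}=o(h^2). \tag{3.1}$$

We first estimate $p_{\mathbf ij}$ from a sparse set of sites. Choose $\eta>0$ with $\beta(1/2-2\eta)>N/4$, and put $r=\lceil n^\eta\rceil$ and $\ell=\lceil n^{1/2+2\eta}\rceil$. Let $A=I_n\cap4r\mathbb Z^N$, and let $B$ be the set of sites of $I_n$ at distance at least $r$ from $4r\mathbb Z^N$. For $\mathbf i\in B$, choose a cube of side $\ell$ in $I_n$ containing $\mathbf i$. Fit a polynomial of degree less than $\beta$ by least squares to the values $Y_{\mathbf lj}$ at the sites $\mathbf l\in A$ of this cube. Its value at $\mathbf i$ is denoted by $\tilde p_{\mathbf ij}$.

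Put $C_0=L(L+1)$. Call $j$ *active* at $\mathbf i$ if $|j\delta|\le C_0$ and $\tilde p_{\mathbf ij}\in[\tau,1-\tau]$. Let $J_{\mathbf i}$ be the set of $j$ such that $j$ and $j+1$ are both active. For an array $Z=(Z_{\mathbf ij})$, write $\Delta Z_{\mathbf ij}=Z_{\mathbf i,j+1}-Z_{\mathbf ij}$, and let $\overline{\Delta Z}_{\mathbf i}$ be its mean over $J_{\mathbf i}$ (zero if $J_{\mathbf i}$ is empty). Define

$$\langle Z,Z'\rangle=\frac{\delta}{\hat n}\sum_{\mathbf i\in B}\sum_{j\in J_{\mathbf i}}\big(\Delta Z_{\mathbf ij}-\overline{\Delta Z}_{\mathbf i}\big)\Delta Z'_{\mathbf ij}. \tag{3.2}$$

This form is symmetric and nonnegative. It vanishes if one of the arrays is affine in $j$ at every site.

Divide $[\tau,1-\tau]$ into $\lceil1/h\rceil$ equal cells. Let $\mathcal S$ be the space of continuous functions that are polynomials of degree at most $\lceil s\rceil$ on each cell, and $\mathcal S_0$ the subspace of those vanishing at $\tau$ and $1-\tau$. Derivatives at the knots are one-sided. With all operations taken entrywise, put

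$$TS=S(\tilde p)+S'(\tilde p)(Y-\tilde p),\qquad S\in\mathcal S .$$

Define $\hat Q\in\mathcal S$ by the square linear system

$$\hat Q(\tau)=0,\qquad \hat Q(1-\tau)=1,\qquad \langle\varphi(\tilde p),T\hat Q\rangle=0\quad\text{for all }\varphi\in\mathcal S_0. \tag{3.3}$$

If the solution is unique and $\inf\hat Q'>0$, put $\hat f=(\hat Q^{-1})'$ on $[0,1]$. Otherwise put $\hat f=0$.

**Theorem 1** *Assume that (A1)-(A3) hold.*

*(i) Under (A4), for any sequence $\delta\in(0,\delta_0]$, one has $\|\hat f-f\|_2=O_P(R(\hat n,\delta))$.*

*(ii) Under (A4′), if $\delta\to0$, one has $\|\hat f-f\|_2=O_P(R(\hat n,\delta)+\delta^{2s})$.*

The proof rests on five lemmas, in which $n$ is large. The first two control the random errors, and the last three give the stability of (3.3). Write $e=\tilde p-p$, $\xi=Y-p$ and $u_{\mathbf ij}=u_j(\mathbf i/n)$. Let $\mathcal A$ be the $\sigma$-algebra generated by $(X_{\mathbf l})_{\mathbf l\in A}$.

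**Lemma 1** *Let $\Omega_n\in\mathcal A$ be the event that $|e_{\mathbf ij}|\le\varepsilon$ and $|\Delta e_{\mathbf ij}|\le\sqrt\delta\,\varepsilon$ for all $\mathbf i\in B$ and $|j\delta|\le C_0$. Then $P(\Omega_n)\to1$.*

*Proof.* Write $\tilde p_{\mathbf ij}=\sum_{\mathbf l}w_{\mathbf{il}}Y_{\mathbf lj}$. The sum runs over a regular grid of $k\asymp\hat n^{1/2+\eta}$ points, so the normalized Gram matrices of the fit converge to a positive definite limit. Hence $|w_{\mathbf{il}}|\le C/k$, and the weights reproduce polynomials of degree less than $\beta$.

For $|j\delta|\le C_0$, the functions $F(u_j(t))$ and

$$\delta^{-1}\big[F(u_{j+1}(t))-F(u_j(t))\big]=\sigma(t)\int_0^1f\big(u_j(t)+y\delta\sigma(t)\big)\,dy$$

have bounded $C^\beta$ norms, because $s\ge\max(\beta,1)$. Since $(\ell/n)^\beta=o(\varepsilon)$, we get $Ee_{\mathbf ij}=o(\varepsilon)$ and $E\Delta e_{\mathbf ij}=o(\delta\varepsilon)$.

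Let $W$ be $e_{\mathbf ij}$ or $\Delta e_{\mathbf ij}$ minus its mean. It is a weighted sum of centered indicators with variances at most $C\theta$, where $\theta=1$ or $\theta=\delta$ respectively. Note that $\theta\ge\hat n^{-1/4}$, so $\theta k\ge1$. Expand $EW^{2q}$ and factorize each term over its distinct sites by (A2). As $\sum_{\mathbf l}|w_{\mathbf{il}}|\le C$, the moment differs by at most $C_q\alpha(r)$ from its value under independence. By Rosenthal's inequality that value is at most

$$C_q\big[(\theta/k)^q+\theta k^{1-2q}\big]\le 2C_q(\theta/k)^q.$$

Thus $P(|W|>\sqrt\theta\,\varepsilon/2)\le C_q(\hat n^{-\eta q}+\hat n^q\alpha(r))$. There are at most $C\hat n^2$ pairs $(\mathbf i,j)$, and it suffices to take $q>2/\eta$. ∎

The following facts hold on $\Omega_n$, by (A1), (A3) and $\varepsilon\le h\le\delta$.

- If $j$ is active, then $u_{\mathbf ij}=Q(p_{\mathbf ij})$ and $|Q(\tilde p_{\mathbf ij})-u_{\mathbf ij}|\le C\varepsilon$. Conversely, $j$ is active if $u_{\mathbf ij}\in[L\varepsilon,1-L\varepsilon]$.
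- At each site, the numbers $p_{\mathbf ij}$ with $j$ active are $c\delta$-separated. So there are at most $C/\delta$ active indices, and each cell contains $\tilde p_{\mathbf ij}$ for at most $C$ of them.
- $|\Delta\tilde p_{\mathbf ij}|\le C\delta$ for $j\in J_{\mathbf i}$.

Let $\kappa_{\mathbf i}=(Y_{\mathbf ij})_{|j\delta|\le C_0}$, a vector that takes at most $C/\delta$ values. The next lemma extends to random coefficients a covariance bound of the type given by Dehling and Philipp [5].

**Lemma 2** *Let $z_{\mathbf i}(k)$ be $\mathcal A$-measurable vectors of a Euclidean space, with $\|z_{\mathbf i}(k)\|\le K$ and $\sum_kz_{\mathbf i}(k)P(\kappa_{\mathbf i}=k)=0$. Then*

$$E\Big\|\frac1{\hat n}\sum_{\mathbf i\in B}z_{\mathbf i}(\kappa_{\mathbf i})\Big\|^2\le\frac{CK^2}{\hat n}.$$

*Proof.* Put $a_{kk'}=P(\kappa_{\mathbf i}=k,\kappa_{\mathbf l}=k')-P(\kappa_{\mathbf i}=k)P(\kappa_{\mathbf l}=k')$. Apply (A2) to $A$ and $\{\mathbf i,\mathbf l\}$ for each pair $(k,k')$, and then use the centering. This gives

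$$E\big[z_{\mathbf i}(\kappa_{\mathbf i})\cdot z_{\mathbf l}(\kappa_{\mathbf l})\big]=E\sum_{k,k'}a_{kk'}\,z_{\mathbf i}(k)\cdot z_{\mathbf l}(k')+O\big(K^2\delta^{-2}\hat n^L\alpha(r)\big).$$

The remainder is $O(K^2/\hat n)$. For $\mathbf i\ne\mathbf l$, (A2) gives $|\sum a_{kk'}x_ky_{k'}|\le C\alpha(|\mathbf i-\mathbf l|)$ for all scalars $x_k,y_{k'}\in[-1,1]$. Grothendieck's inequality [12] states that such a bound remains true, up to a factor 2, for inner products of vectors in the unit ball of a Hilbert space. The main term is therefore at most $CK^2\alpha(|\mathbf i-\mathbf l|)$, which is summable in $\mathbf l$. The terms with $\mathbf i=\mathbf l$ are at most $K^2$. ∎

Write $\Delta^2_vG(x)=G(x+v)-2G(x)+G(x-v)$. We need a form of Whitney's inequality [17] in which small steps are not available. This is where the variation of the scale is used.

**Lemma 3** *For every $G\in L_2(0,4v_1)$ there is an affine function $P$ such that*

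$$\int_0^{4v_1}(G-P)^2\le C\int_{v_0}^{v_1}\int_v^{4v_1-v}\big(\Delta_v^2G(x)\big)^2dx\,dv .$$

*Proof.* Call the double integral $D(G)^2$. For $y\le2v_1$,

$$G(y)=2G(y+v)-G(y+2v)+\Delta^2_vG(y+v),$$

and the reflected identity holds for $y>2v_1$. Averaging over $v$ gives $\|G-\mathcal KG\|\le CD(G)$, where $\mathcal K$ is an integral operator with bounded kernel, hence compact.

If the lemma failed, there would be unit vectors $G_m$, orthogonal to the affine functions, with $D(G_m)\to0$. By compactness a subsequence would converge in norm to some $G$ with $D(G)=0$. Apply $\partial_v(\partial_x+\partial_v)$ to the identity $\Delta_v^2G(x)=0$, in the sense of distributions. This gives $G''=0$ on $(2v_0,4v_1)$. By reflection $G''=0$ on $(0,4v_1-2v_0)$. These intervals overlap, so $G$ is affine, a contradiction. ∎

For $g\in\mathcal S_0$, put $G=g\circ F$ on $[0,1]$ and

$$M=h\|G'\|_2+h^{1/2}\sup_{|x-y|\le\delta}|G(x)-G(y)|.$$

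For a point $(a,v)$, put $x_j=a+j\delta v$ and

$$V(a,v)=\min_{d\in\mathbb R}\ \delta\sum_{j:\,x_j,x_{j+1}\in[0,1]}\big(G(x_{j+1})-G(x_j)-d\big)^2,\qquad \mathcal E^2=\int V\,d\nu .$$

**Lemma 4** *Under (A4), or under (A4′) with $\delta\to0$ and $C_1$ large enough, $M\le C\mathcal E$ for all $g\in\mathcal S_0$.*

*Proof.* Put $\mathcal E_1=\mathcal E$ under (A4), and $\mathcal E_1^2=\mathcal E^2+(\delta^2/h)M^2$ under (A4′). We prove $M\le C\mathcal E_1$ with $C$ independent of $C_1$. This suffices, since $\delta^2/h\le1/C_1$ under (A4′).

*Step 1: second differences.* We claim that, for every $\Phi\ge0$,

$$\int\delta\sum_{j:\,x_j\in[0,1]}\Phi(x_j)\,d\nu\le C\int_0^1\Phi(x)\,dx, \tag{3.4}$$

and that

$$\int_{v_0}^{v_1}\int_{\delta v}^{1-\delta v}\big(\Delta^2_{\delta v}G(x)\big)^2dx\,dv\le C\mathcal E_1^2. \tag{3.5}$$

Let $\Phi_0(x,v)$ be the integrand of (3.5), extended by zero. A second difference is a difference of two consecutive first differences, so $\delta\sum_j\Phi_0(x_j,v)\le4V(a,v)$.

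Under (A4) we have $\delta v\le\lambda$. The translates of $[\mu_0,\mu_0+\lambda]$ by the numbers $j\delta v$ therefore cover each point between $\lambda/(2\delta v)$ and $2\lambda/(\delta v)$ times. Hence $\int\delta\sum_j\Phi(x_j,v)\,d\nu\asymp\iint\Phi\,dx\,dv$ for every $\Phi\ge0$ on $[0,1]\times[v_0,v_1]$, extended by zero. Both claims follow.

Under (A4′), the derivative of $v\mapsto x_j=\gamma(v)+j\delta v$ is $(x_j-\gamma+v\gamma')/v$. Its modulus lies between two positive constants whenever $x_j\in[0,1]$. A change of variables gives

$$\int\delta\sum_j\Phi(x_j,v)\,d\nu\asymp\int_0^1\delta\sum_{v\in\Sigma_x}\Phi(x,v)\,dx,\qquad \Sigma_x=\Big\{v\in[v_0,v_1]:\frac{x-\gamma(v)}v\in\delta\mathbb Z\Big\}.$$

The map $v\mapsto(x-\gamma(v))/v$ is bi-Lipschitz, uniformly in $x\in[0,1]$. So $\#\Sigma_x\le C/\delta$, which proves (3.4). For small $\delta$, every $v$ is also within $C\delta$ of a nearest point $v^*\in\Sigma_x$. Consequently $\iint\Phi_0(x,v^*)\,dx\,dv\le C\mathcal E^2$.

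If both points $x\pm\delta v$ lie in $[C\delta^2,1-C\delta^2]$, then

$$|\Delta^2_{\delta v}G(x)-\Delta^2_{\delta v^*}G(x)|\le\sum_\pm\int_{|y|\le C\delta^2}|G'(x\pm\delta v+y)|\,dy .$$

The square of the right side has integral at most $C\delta^4\|G'\|_2^2\le C(\delta^2/h)M^2$. The other pairs $(x,v)$ in (3.5) form a set of measure at most $C\delta^2$, on which $\Phi_0\le CM^2/h$. This proves (3.5).

*Step 2: a common slope.* Let $W_1,W_2,\dots$ be the intervals of length $4v_1\delta$ in $[0,1]$ with left endpoints $0,v_1\delta,2v_1\delta,\dots$, followed by $[1-4v_1\delta,1]$. Each point belongs to at most six of them. Each subinterval of $[0,1]$ of length at most $3v_1\delta$ lies in one of them.

By Lemma 3, rescaled, and by (3.5), there are affine functions $P_k$, with slopes $b_k$, such that $\Psi=\sum_kI_{W_k}(G-P_k)^2$ has integral at most $C\mathcal E_1^2$. By (3.4), we can then choose one point $(a,v)$, with $v\in[v_0,v_1]$, at which

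$$V(a,v)+\delta\sum_j\Psi(x_j)\le C\mathcal E_1^2 .$$

Let $d$ attain the minimum in $V(a,v)$, and put $b=d/(\delta v)$. Each $W_k$ contains two consecutive points $x_j,x_{j+1}$, and

$$\delta v(b_k-b)=\big[G(x_{j+1})-G(x_j)-d\big]-\big[(G-P_k)(x_{j+1})-(G-P_k)(x_j)\big].$$

Squaring and summing gives $\delta^3\sum_k(b_k-b)^2\le C\mathcal E_1^2$. With $H(x)=G(x)-bx$, there are therefore constants $d_k$ such that

$$\sum_k\rho_k^2\le C\mathcal E_1^2,\qquad \rho_k=\|H-d_k\|_{L_2(W_k)}. \tag{3.6}$$

*Step 3: inverse inequalities.* The images of the cells under $Q$ are intervals of length $\asymp h$. Cut each into a bounded number of equal pieces $\Gamma$ of length at most $v_1\delta$. Norms on polynomials of fixed degree are equivalent, and $F$ is bi-Lipschitz on $[0,1]$. So, for every constant $d'$,

$$h\|G'\|_{L_2(\Gamma)}+h^{1/2}\sup_\Gamma|G-d'|\le C\|G-d'\|_{L_2(\Gamma)} .$$

For $\Gamma\subset W_k$, take $d'=d_k+bx_\Gamma$ with $x_\Gamma\in\Gamma$. The right side is then at most $C\|H-d_k\|_{L_2(\Gamma)}+C|b|h^{3/2}$. By (3.6),

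$$h\|G'\|_2\le C(\mathcal E_1+h|b|),\qquad \sup_\Gamma|H-d_k|\le C(h^{-1/2}\mathcal E_1+h|b|). \tag{3.7}$$

If $|x-y|\le v_1\delta$, the pieces containing $x$ and $y$ lie in a common $W_k$. Thus $|G(x)-G(y)|\le C(h^{-1/2}\mathcal E_1+\delta|b|)$, and

$$M\le C\big(\mathcal E_1+(h+h^{1/2}\delta)|b|\big). \tag{3.8}$$

It remains to bound $b$. Consecutive intervals $W_k$ overlap in length at least $3v_1\delta$, so $|d_{k+1}-d_k|\le C\delta^{-1/2}(\rho_k+\rho_{k+1})$. By the Cauchy-Schwarz inequality these differences sum to at most $C\mathcal E_1/\delta$. Since $G(0)=G(1)=0$, (3.7) gives

$$|b|=|H(1)-H(0)|\le C\big(\delta^{-1}\mathcal E_1+h^{-1/2}\mathcal E_1+h|b|\big).$$

As $h\to0$, the last term is absorbed by the left side. Substituting in (3.8) and using $h\le\delta\le\delta_0$ gives $M\le C\mathcal E_1$. ∎

We now pass to the observed form. Put $\|g\|_n^2=\langle g(\tilde p),g(\tilde p)\rangle$.

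**Lemma 5** *On $\Omega_n$, for all $g\in\mathcal S_0$, $\mathbf i\in B$ and $j\in J_{\mathbf i}$,*

$$h\|g'\|_{L_2}+h^{3/2}\|g'\|_\infty+h^{1/2}|\Delta g(\tilde p)_{\mathbf ij}|\le C\|g\|_n. \tag{3.9}$$

*Proof.* The left side is at most $CM$, by the equivalence of norms on a cell and the bound $|\Delta\tilde p_{\mathbf ij}|\le C\delta$. We show that $M\le C\|g\|_n$.

Keep the data fixed. Draw $t\in[0,1]^N$ with density $(d\nu/d\Lambda)(\mu(t),\sigma(t))\le L$. Then $(a,v)=(\mu(t),\sigma(t))$ has law $\nu$, and $x_j=u_j(t)$. Next draw $\mathbf i$ uniformly among the sites of $B$ within distance $5r$ of $nt$. There are at least $r^N$ such sites, so each site of $B$ is drawn with probability at most $C/\hat n$.

Put $\varepsilon_1=C(\varepsilon+(r/n)^{\min(\beta,1)})$. Then $\varepsilon_1=o(h)$. Indeed $\varepsilon=o(h)$ by (3.1), and $(r/n)^\beta=o(\varepsilon)$. Also $1-\eta>N/(2\beta)>N/(2s+1)$, so $r/n=o(\hat n^{-1/(2s+1)})=o(h)$.

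If $x_j\in[\varepsilon_1,1-\varepsilon_1]$, then $j$ is active at $\mathbf i$ and $|Q(\tilde p_{\mathbf ij})-x_j|\le\varepsilon_1$. Hence

$$\big(g(\tilde p_{\mathbf ij})-G(x_j)\big)^2\le\Phi(x_j),\qquad \Phi(x)=\varepsilon_1\int_0^1I(|y-x|\le\varepsilon_1)\,G'(y)^2dy .$$

In the definition of $V$, use $d=\overline{\Delta g(\tilde p)}_{\mathbf i}$, for which $|d|\le Ch^{-1/2}M$. We obtain

$$V\le C\delta\sum_{j\in J_{\mathbf i}}\big(\Delta g(\tilde p)_{\mathbf ij}-d\big)^2+C\delta\sum_{x_j\in[0,1]}\Phi(x_j)+\frac{C\delta M^2}{h}\,\#\big\{j:x_j\in[0,\varepsilon_1]\cup[1-\varepsilon_1,1]\big\}.$$

Average over $(t,\mathbf i)$ and apply (3.4) to the last two terms:

$$\mathcal E^2\le C\|g\|_n^2+C\varepsilon_1^2\|G'\|_2^2+C\varepsilon_1M^2/h\le C\|g\|_n^2+o(1)M^2 .$$

Lemma 4 completes the proof. ∎

*Proof of Theorem 1.* We work on $\Omega_n$, where $\|\cdot\|_n$ is a Euclidean norm on $\mathcal S_0$. Gram-Schmidt orthogonalization provides an $\mathcal A$-measurable orthonormal basis. We apply Lemma 2 to coordinates in this basis, set to zero outside $\Omega_n$. Note that

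$$TS=S(\tilde p)-S'(\tilde p)e+S'(\tilde p)\xi .$$

*Step 1: the system is invertible.* Let $g\in\mathcal S_0$. At each site, a cell contains boundedly many $\tilde p_{\mathbf ij}$. So the sum of $g'(\tilde p_{\mathbf ij})^2$ over the active $j$ is at most $Ch^{-1}\|g'\|_{L_2}^2$. By (3.9) and (3.1),

$$\langle g'(\tilde p)e,g'(\tilde p)e\rangle\le C\delta\varepsilon^2h^{-3}\|g\|_n^2=o(1)\|g\|_n^2 .$$

The bilinear form $(\varphi,g)\mapsto\langle\varphi(\tilde p),g'(\tilde p)\xi\rangle$ is $\hat n^{-1}$ times a sum over $\mathbf i\in B$. Each summand is linear in $(\xi_{\mathbf ij})_j$ with $\mathcal A$-measurable coefficients, so it is centered as Lemma 2 requires. By (3.9) it is a sum of at most $C/\delta$ forms of rank one, each of norm at most $C\delta h^{-1/2}h^{-3/2}$. Its Hilbert-Schmidt norm is thus at most $Ch^{-2}$. By Lemma 2 and (3.1), the whole form has norm $O_P(h^{-2}\varepsilon^2)=o_P(1)$.

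With probability tending to one, we therefore have

$$\langle g(\tilde p),Tg\rangle\ge\tfrac12\|g\|_n^2\qquad\text{for all }g\in\mathcal S_0, \tag{3.10}$$

and (3.3) has a unique solution.

*Step 2: the true function nearly solves the system.* Let $Q_h\in\mathcal S$ interpolate $Q$ at $\lceil s\rceil+1$ equally spaced points of each cell, endpoints included. Then $w=Q_h-Q$ satisfies $\|w\|_\infty\le Ch^{s+1}$ and $\|w'\|_\infty\le Ch^s$. By Taylor's formula,

$$TQ_h=u-e^2\int_0^1(1-y)\,Q''(\tilde p-ye)\,dy+\big[w(\tilde p)-w'(\tilde p)e\big]+Q_h'(\tilde p)\xi. \tag{3.11}$$

We pair each of the four arrays with $\varphi(\tilde p)$, where $\varphi\in\mathcal S_0$ and $\|\varphi\|_n\le1$.

The array $u$ is affine in $j$ and contributes zero.

For the second array, $|\Delta(e^2)|\le2\sqrt\delta\,\varepsilon^2$, the function $Q''$ is Hölder of order $1/2$, and $|\Delta(\tilde p-ye)|\le C\delta$. Its increments are therefore at most $C\sqrt\delta\,\varepsilon^2\le Ch^{s+1}$. The entries of the third array are at most $Ch^{s+1}$, since $\varepsilon\le h$. By the Cauchy-Schwarz inequality these two arrays contribute at most $Ch^{s+1}$.

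For the fourth array, $\sum_j|\Delta\xi_{\mathbf ij}|\le2$, because $Y_{\mathbf ij}$ and $p_{\mathbf ij}$ are monotone in $j$. Also $|\Delta Q_h'(\tilde p)|\le C(\delta+h^s)\le C\delta$. Hence

$$\sum_{j\in J_{\mathbf i}}\big|\Delta\big(Q_h'(\tilde p)\xi\big)_{\mathbf ij}\big|\le C .$$

By (3.9), each site contributes a linear form in $\varphi$ of norm at most $C\delta h^{-1/2}$. By Lemma 2 and (3.1), the total has norm $O_P(\delta h^{-1/2}\varepsilon^2)=O_P(h^{s+1})$. We have shown that

$$\sup_{\|\varphi\|_n\le1}|\langle\varphi(\tilde p),TQ_h\rangle|=O_P(h^{s+1}). \tag{3.12}$$

*Step 3: conclusion.* The function $g=\hat Q-Q_h$ belongs to $\mathcal S_0$, and $\langle g(\tilde p),Tg\rangle=-\langle g(\tilde p),TQ_h\rangle$. By (3.10) and (3.12), $\|g\|_n=O_P(h^{s+1})$. Then (3.9) gives

$$\|\hat Q-Q\|_\infty\le\|\hat Q'-Q'\|_{L_2}=O_P(h^s),\qquad \|\hat Q'-Q'\|_\infty=O_P(h^{s-1/2}).$$

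Since $1/L\le Q'\le L$, we have $1/(2L)\le\hat Q'\le2L$ with probability tending to one. For $x=\hat Q(y)$,

$$|\hat f(x)-f(x)|\le\Big|\frac1{\hat Q'(y)}-\frac1{Q'(y)}\Big|+L|\hat Q(y)-Q(y)| .$$

A change of variables yields $\|\hat f-f\|_2=O_P(h^s)$. The two choices of $h$ give (i) and (ii). ∎

### 3.2 Lower bounds

Fix a distribution function $F_0$ with $F_0(0)=\tau$, whose density $f_0$ is positive, has bounded derivatives of all orders, and equals $1-2\tau$ on $[0,1]$. The requirement that $L$ be large means that $\|f_0\|_{C^s}\le L/2$ and $1-2\tau\ge2/L$. In this subsection the variables $X^*_{\mathbf i}$ are independent, so (A2) holds.

**Theorem 2** *(i) Let the trend be known and arbitrary, with $1/L\le\sigma\le L$. For large $n$ and any estimator $\check f$ based on the binned data, there is an $F$ satisfying (A1) for which*

$$P\big(\|\check f-f\|_2\ge cR(\hat n,\delta)\big)\ge1/2 .$$

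*(ii) Let $\sigma\in[1/L,L]$ be constant and $\|\mu\|_{C^\beta}\le L/2$. There is a model $(F_1,\mu_1,\sigma)$ satisfying (A1)-(A3) that gives the binned data the same law as $(F_0,\mu,\sigma)$, and for which $\|f_1-f_0\|_2\ge c\delta^s$. If $\mu$ is constant, so is $\mu_1$.*

By Theorem 1 and part (i), the minimax rate is $R(\hat n,\delta)$ under (A1)-(A4). The same is true under (A4′) when $\delta\le\hat n^{-1/(4s+4)}$, because then $\delta^{2s}\le R$. By part (ii), every estimator errs by at least $c\delta^s/2$, with probability at least $1/2$, in one of two models with constant scale.

*Proof.* (i) Let $h^s=R(\hat n,\delta)$. Divide $[0,1]$ into $\lceil4L/h\rceil$ equal open intervals, and retain any $k$ of them, at least half. Let $\phi_1,\dots,\phi_k$ be the translated and dilated copies, on these intervals, of a fixed nonzero smooth function with compact support in $(0,1)$. For $\omega\in\{0,1\}^k$ put

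$$F_\omega=F_0+c_0h^{s+1}\sum_q\omega_q\phi_q .$$

These functions satisfy (A1) when $c_0$ is small.

At any site, at most $C/\delta$ of the intervals $[u_{\mathbf ij},u_{\mathbf i,j+1})$ meet $[0,1]$. Each has $F_0$-probability at least $c\delta$, and this probability changes under $F_\omega$ by at most $Cc_0h^s\min(h,\delta)$. The other probabilities do not change. Bounding the Kullback divergence of each site by its $\chi^2$ divergence gives

$$\mathrm{KL}(P_\omega,P_0)\le Cc_0^2\,\hat n\,h^{2s}\min(1,h^2/\delta^2)\le Cc_0^2/h\le Cc_0^2k. \tag{3.13}$$

The Varshamov-Gilbert lemma [16, Lemma 2.9] provides $K\ge2^{k/8}$ words at Hamming distance at least $k/8$ from one another and from $0$. The corresponding densities are at mutual distance at least $c\,c_0h^s$. For small $c_0$, the bound (3.13) is at most $(\log K)/10$. By [16, Theorem 2.5], any estimator then errs by at least half the separation, under one of the hypotheses, with probability at least

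$$\frac{\sqrt K}{1+\sqrt K}\Big(\frac45-\frac1{\sqrt{5\log K}}\Big).$$

This exceeds $1/2$ for large $n$.

(ii) Put

$$\psi(x)=x+c_0\delta^{s+1}\sin\frac{2\pi x}{\delta\sigma}\,\sin\frac{2\pi(x-1)}{\delta\sigma}.$$

Then $\psi(0)=0$, $\psi(1)=1$ and $\psi(x+\delta\sigma)=\psi(x)+\delta\sigma$. Moreover $\|\psi-\mathrm{id}\|_{C^{s+1}}\le Cc_0$. For small $c_0$, $\psi$ is thus increasing and $\|\psi^{-1}-\mathrm{id}\|_{C^{s+1}}\le Cc_0$. So $F_1=F_0\circ\psi$ and $\mu_1=\psi^{-1}\circ\mu$ satisfy (A1) and (A3). For all $t$ and $j$,

$$F_1(\mu_1(t)+j\delta\sigma)=F_0(\mu(t)+j\delta\sigma),$$

so the binned data have the same law in both models. On $[0,1]$,

$$f_1(x)-f_0(x)=(1-2\tau)\,\frac{2\pi c_0\delta^s}{\sigma}\,\sin\frac{2\pi(2x-1)}{\delta\sigma}.$$

Since $\delta\sigma\le L\delta_0$, the $L_2$ norm of the sine is bounded below. ∎

### 3.3 Locally non-stationary fields

In the local non-stationarity of [11], the field is stationary outside a set of neighboring sites. Suppose that binned values are observed on $I_m$, with $m\ge2n$ and $\hat m=m^N$. On a known subcube of side $n$, identified with $I_n$, the field follows (1.1). Outside it, $(\mu,\sigma)$ equals an unknown constant $(\mu_*,\sigma_*)$, with $|\mu_*|\le L$ and $1/L\le\sigma_*\le L$.

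**Theorem 3** *Assume that (A1) and (A2) hold, and that the trend on the subcube ranges over the class defined by (A3) and (A4), supposed nonempty. As $n\to\infty$, for any sequence $\delta\in(0,\delta_0]$, the minimax rate is*

$$R^*=\begin{cases}\hat m^{-s/(2s+1)}, & \delta\le\hat m^{-1/(2s+1)},\\[2pt] \delta^s, & \hat m^{-1/(2s+1)}\le\delta\le\hat n^{-1/(2s+1)},\\[2pt] (\delta^2/\hat n)^{s/(2s+3)}, & \hat n^{-1/(2s+1)}\le\delta\le\delta_0 .\end{cases}$$

*Proof.* In the third range the upper bound is Theorem 1. In the first two we use only the stationary sites. After merging bins, $\delta\ge\hat m^{-1/(2s+1)}$ and $\delta^s\asymp R^*\to0$.

Let $F_*(x)=F(\mu_*+\sigma_*x)$, and let $\bar F_j$ be the frequency of $\{X_{\mathbf i}<j\delta\}$ at the stationary sites. Interpolate the points $(j\delta,\bar F_j)$ by polynomials of degree $\lceil s\rceil$ on consecutive blocks of $\lceil s\rceil$ bins covering $[-C_0-1,C_0+1]$. Call the result $\bar F$.

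The bias of $\bar F'$ is $O(\delta^s)$. The squared $L_2$ norm of $\bar F'-E\bar F'$ is at most $C\delta^{-1}\sum_j(\Delta\bar F_j-E\Delta\bar F_j)^2$. Apply the covariance bound in the proof of Lemma 2 to the centered vector of bin indicators. The coefficients are deterministic, so there is no remainder term. This shows that the last quantity has mean at most $C/(\hat m\delta)\le C\delta^{2s}$. Likewise $\bar F_0-F_*(0)=O_P(\hat m^{-1/2})$.

Thus $\bar F'-F_*'$ is $O_P(\delta^s)$ in $L_2$, and $\bar F-F_*$ is $O_P(\delta^s)$ uniformly. With probability tending to one, the equations $\bar F=\tau$ and $\bar F=1-\tau$ have solutions $\hat a_0$ and $\hat a_1$. These lie within $O_P(\delta^s)$ of $-\mu_*/\sigma_*$ and $(1-\mu_*)/\sigma_*$. As $f$ is Lipschitz, the estimator

$$x\mapsto(\hat a_1-\hat a_0)\,\bar F'\big(\hat a_0+(\hat a_1-\hat a_0)x\big)$$

has error $O_P(\delta^s)$.

For the lower bound, fix any admissible trend. Theorem 2(i), applied to all $\hat m$ sites, settles the first range. In the other two, repeat its proof with $h=\min\{\delta,(\delta^2/\hat n)^{1/(2s+3)}\}$, so that $h^s=R^*$. At most $L/\delta+1$ of the $\lceil4L/h\rceil$ intervals contain a point $\mu_*+j\delta\sigma_*$. Retain the others, which are at least half. The binned data at the stationary sites then have the same law under every $F_\omega$. Only the $\hat n$ sites of the subcube contribute to the divergence, so (3.13) holds and the conclusion follows as before. ∎
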